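# Counting KKT Points and Bounding the Success Probability of D.C. Algorithms for Indefinite Quadratic Problems with a Gaussian Linear Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The d.c. algorithm (DCA) is a local method, yet it often returns a global solution of an indefinite quadratic problem over a polytope. We ask how often this must happen, and how many other answers are possible, when the linear coefficients of the concave variables are Gaussian and the other data are arbitrary. Let $Z$ be the range of the gradient of the concave part, in units of the noise, and consider the standard Gaussian densities with means in $Z$. The integral of their lower envelope is a lower bound on the probability that DCA is global from every starting point. This bound is attained when $Z$ is a box or a regular simplex. Their upper envelope yields, for every $Z$ and $k$, the exact supremum of the expected number of KKT points of index $k$, counted by their concave variables. For one concave variable we also find the exact worst-case success probability from a prescribed start. A fixed number of restarts, chosen independently of the noise, does not improve it.

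**Key words:** Indefinite quadratic problems, DCA, global optimality, KKT points, Morse index, intrinsic volumes, smoothed analysis.

## 1. Introduction

This paper concerns the two problems

$$(\mathrm{IQP}_1)\quad \min\Big\{\tfrac12\langle Hx,x\rangle+\langle l,x\rangle : x\in K\Big\},$$

$$(\mathrm{IQP}_2)\quad \min\Big\{\tfrac12\langle Cx,x\rangle+\langle c,x\rangle+\tfrac12\langle Dy,y\rangle+\langle d,y\rangle : (x,y)\in\Omega\Big\}.$$

Here $K\subset\mathbb R^q$ and $\Omega\subset\mathbb R^n\times\mathbb R^s$ are nonempty polytopes and $H$ is symmetric. The matrix $C$ is positive semi-definite and $D$ is negative definite. We call $x$ the convex and $y$ the concave variables of $(\mathrm{IQP}_2)$.

Le Thi and Pham Dinh [11] applied DCA to both problems. For $(\mathrm{IQP}_2)$, each iteration of their Algorithm 1 linearizes the concave part and solves the resulting convex program. On 34 test problems, nearly all randomly generated, they checked the output by branch and bound and reported a global solution in 26 cases.

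Worst-case theory promises nothing of the kind. The problem is NP-hard for $s=1$ [14], and computing even a KKT point is CLS-complete with two negative eigenvalues [10]. Convergence theorems for DCA on quadratic problems, such as those of [4], lead to a KKT point without saying which one. Genericity theorems [18] give nondegeneracy for almost all perturbations, but no counts. Kelner and Nikolova [9] bounded the expected number of vertices of a randomly perturbed low-dimensional projection of a polytope. This controls low-rank concave problems, with a bound that grows with the dimension of the polytope.

We ask what can be guaranteed when only $d$ is random. **Throughout, $d$ is Gaussian with arbitrary mean and covariance $\sigma^2I$, and KKT points with the same $y$ are identified.** Put

$$Z=\{-\sigma^{-1}Dy:(x,y)\in\Omega\}\subset\mathbb R^s .$$

With $\gamma$ the standard Gaussian density, define

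$$W^-(Z)=\int\min_{z\in Z}\gamma(u-z)\,du,\qquad W^+(Z)=\int\max_{z\in Z}\gamma(u-z)\,du .$$

We prove the following.

**(a)** With probability at least $W^-(Z)$ there is only one KKT point, so that DCA is global from every start. For $0<\theta<1$, with probability at least $W^-((2/\theta-1)Z)$, every DCA step multiplies the distance to the solution by at most $\theta$, in the norm defined by $-D$. The first bound is attained whenever no three vertices of $Z$ form an obtuse angle.

**(b)** If $Z$ is a box, no fixed number of starts independent of $d$ guarantees an exact global solution with probability above $W^-(Z/2)$. If $s=1$, a single such start guarantees this probability.

**(c)** Let $\nu_k$ be the number of KKT points of index $k$, and let $V_j$ denote intrinsic volumes. Over all problems with a given polytope $Z$,

$$\sup\ \mathbb E\,\nu_k=\sum_{j=k}^s\binom jk\frac{V_j(Z)}{(2\pi)^{j/2}},\qquad k=0,\dots,s.$$

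One sequence of concave problems approaches all these suprema at once.

The bounds depend on the data only through $Z$. In particular they do not involve $C$, the number of convex variables or the number of constraints. We know of no published result of the form (a), (b) or (c).

Several ideas in the proofs come from elsewhere. In (a) we shift the linear term by a minimizer, as in Ta-Shma's proof of the isolation lemma [19]; the choice of that minimizer recalls Bang's lemma [2]. The count in (c) starts from an elementary Kac–Rice formula [1], and for $k=0$ it is an argument of Alexandrov–Bakelman–Pucci type [3]. Hann [7] and Hug [8] used volumes of Minkowski sums to bound the mean number of normals to a convex body. To separate the indices we use a form of the fact that a mixed Monge–Ampère measure has a mixed volume as its total mass [15]. Finally, $W^+$ is a rescaling of the Wills functional [6, 13].

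Section 2 reduces $(\mathrm{IQP}_2)$ to its concave variables and defines the index. Section 3 proves (a) and (b), and Section 4 proves (c). Problem $(\mathrm{IQP}_1)$ and two examples are treated in Section 5.

## 2. The Reduced Problem and Its KKT Points

### 2.1. Reduction to the concave variables

Replace $y$ by $(-D)^{1/2}y$ and put $t=-(-D)^{-1/2}d$. In the new variables let $Y$ be the projection of $\Omega$ on the $y$-space, and let

$$\varphi(y)=\min_x\{\tfrac12\langle Cx,x\rangle+\langle c,x\rangle:(x,y)\in\Omega\}.$$

The function $\varphi$ is closed and convex, bounded on $Y$, and equal to $+\infty$ outside $Y$. Problem $(\mathrm{IQP}_2)$ becomes the minimization of

$$f_t(y)=\varphi(y)-\tfrac12\|y\|^2-\langle t,y\rangle .$$

Local and global minimizers will refer to $f_t$. A *DCA sequence* starts at any $y^0\in\mathbb R^s$ and satisfies

$$y^k+t\in\partial\varphi(y^{k+1}).\tag{1}$$

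This is Algorithm 1 of [11]. Equivalently, $y^{k+1}$ minimizes $f_t+\frac12\|\cdot-y^k\|^2$.

A pair $(x,y)$ is a KKT point exactly when $x$ attains $\varphi(y)$ and

$$y+t\in\partial\varphi(y).\tag{2}$$

We therefore call the solutions of (2) the KKT points.

Let $p$ be the density of $t$. The map $\sigma^{-1}(-D)^{1/2}$ sends $Y$ to $Z$ and $t-\mathbb Et$ to a standard Gaussian vector. Since $\gamma$ is even, for $\lambda>0$ we get

$$\int\min_{y\in Y}p(u+\lambda y)\,du=W^-(\lambda Z),\qquad \int\max_{y\in Y}p(u-\lambda y)\,du=W^+(\lambda Z).\tag{3}$$

### 2.2. The index of a KKT point

Let $P(v)$ be the minimizer of $\varphi+\frac12\|\cdot-v\|^2$, and put $U(v)=v-P(v)$. We use three standard facts [16, Chapters 11 and 12].

- The map $v\mapsto(P(v),U(v))$ is a bijection from $\mathbb R^s$ onto the graph of $\partial\varphi$.
- The map $P$ is nonexpansive and is the gradient of $\Phi=(\varphi+\frac12\|\cdot\|^2)^*$.
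- The function $\varphi$ is piecewise linear-quadratic, and hence $P$ is piecewise affine.

Thus $\mathbb R^s$ is divided into finitely many polyhedral *cells*. On each cell $P$ has a constant symmetric Jacobian $M$, with eigenvalues $\mu_1,\dots,\mu_s\in[0,1]$. By (2), the KKT points correspond bijectively, through $v=t+2y$, to the solutions of

$$v-2P(v)=t.\tag{4}$$

DEFINITION 1. The vector $t$ is *regular* if every solution of (4) is interior to a cell on which $I-2M$ is nonsingular. The *index* of the corresponding KKT point is the number of eigenvalues $\mu_i>\frac12$.

LEMMA 1. *Almost every $t$ is regular. For regular $t$ the following hold.*

*(i) There are finitely many KKT points, and every DCA sequence converges to one of them.*

*(ii) The index of a KKT point $y$ is the largest dimension of a subspace $L$ such that $f_t(y+e)<f_t(y)$ for all small $e\in L\setminus\{0\}$. The local minimizers are the KKT points of index $0$.*

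*(iii) Near a local minimizer $y$, DCA is the iteration $y^{k+1}-y=M(I-M)^{-1}(y^k-y)$. Its rate is $\theta(y)=\mu/(1-\mu)<1$, where $\mu=\max_i\mu_i$.*

*Proof.* The images under $v\mapsto v-2P(v)$ of the cell boundaries and of the singular cells lie in finitely many hyperplanes. Every $t$ outside these is regular.

(i) Each cell contains at most one solution of (4). Since $f_t(y^{k+1})+\frac12\|y^{k+1}-y^k\|^2\le f_t(y^k)$, the steps tend to $0$. The limit points of the bounded sequence therefore form a connected set, and by (1) they satisfy (2). Hence there is only one.

(ii) We have

$$\min_z\{f_t(z)+\|z-w\|^2\}=\|w\|^2-\Phi(t+2w),$$

and the minimum is attained at $P(t+2w)$. At $w=y$ this function of $w$ has value $f_t(y)$, gradient $0$ and Hessian $2(I-2M)$, and it is quadratic nearby. Thus, for small $e$,

$$f_t(y+2Me)\le f_t(y)+\langle(I-2M)e,e\rangle\le f_t(y+e).$$

The right inequality shows that $\dim L$ is at most the index, and that index $0$ gives a local minimizer. The left inequality shows that we may take for $L$ the span of the eigenvectors with $\mu_i>\frac12$, because $2M$ maps this span onto itself. Finally, every local minimizer satisfies (2).

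(iii) For small $e$ we have $y+Me\in\partial\varphi^*(y+t+(I-M)e)$, and $I-M$ is invertible. So $\partial\varphi^*$ has an affine selection near $y+t$. A monotone map with a continuous selection on an open set is single-valued there. Now use (1). □

### 2.3. The functionals $W^-$ and $W^+$

Both functionals are translation invariant. By dominated convergence they are continuous in the Hausdorff metric. Let $\xi$ be a standard Gaussian vector, and put

$$\omega=\mathbb E\max_{z\in Z}\langle\xi,z\rangle,\qquad v_j=(2\pi)^{-j/2}V_j(Z).$$

Hadwiger's formula [6] and McMullen's inequality [12] (see also [13]) state that

$$W^+(\lambda Z)=\sum_{j=0}^sv_j\lambda^j\quad(\lambda\ge0),\qquad v_0=1,\quad v_1=\omega,\quad v_j\le\frac{\omega^j}{j!}.\tag{5}$$

Suppose that $Z$ lies in a ball of radius $r$, which we may centre at $0$. Then $\gamma(u-z)\ge\gamma(u)\exp(\langle u,z\rangle-r^2/2)$ for $z\in Z$, and Jensen's inequality gives

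$$W^-(Z)\ge\exp(-\omega-r^2/2).\tag{6}$$

For a box with edge lengths $L_1,\dots,L_s$ the integrals factor:

$$W^-(Z)=\prod_i\Pr\big(|\xi_i|>L_i/2\big),\qquad W^+(Z)=\prod_i\big(1+L_i/\sqrt{2\pi}\big).\tag{7}$$

### 2.4. A family of concave problems

Let $S\subset\mathbb R^s$ be finite and let $t$ be standard Gaussian. Consider

$$(\mathrm Q_S)\quad\min\Big\{\tfrac12\sum_{z\in S}x_z\|z\|^2-\tfrac12\|y\|^2-\langle t,y\rangle:\ y=\sum_{z\in S}x_zz,\ \sum_{z\in S}x_z=1,\ x\ge0\Big\}.$$

This is $(\mathrm{IQP}_2)$ with $C=0$, $D=-I$, $\sigma=1$ and $Y=Z=\operatorname{co}S$. Its function $\varphi=\varphi_S$ is polyhedral. Convexity gives $\varphi_S(y)\ge\frac12\|y\|^2$, with equality on $S$.

## 3. The Probability that DCA Finds a Global Solution

### 3.1. A lower bound

For $\kappa>0$, let $G_\kappa$ be the set of those $t$ for which some $y^*=y^*(t)\in Y$ satisfies

$$f_t(y)\ge f_t(y^*)+\tfrac\kappa2\|y-y^*\|^2\quad\text{for all }y.\tag{8}$$

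The point $y^*$ is then the unique global minimizer. The set $G_\kappa$ is closed, since $Y$ is compact and $\varphi$ is closed.

THEOREM 1. *For every problem $(\mathrm{IQP}_2)$ with Gaussian $d$:*

*(i) $\Pr(t\in G_\kappa)\ge W^-(\kappa Z)$ for all $\kappa>0$.*

*(ii) Let $0<\theta<1$. With probability at least $W^-((2/\theta-1)Z)$, the global minimizer $y^*$ is unique and all DCA sequences satisfy*

$$\|y^{k+1}-y^*\|\le\theta\,\|y^k-y^*\|\quad\text{for all }k\ge0.$$

*(iii) With probability at least $W^-(Z)$, there is only one KKT point and all DCA sequences converge to the global minimizer.*

*Proof.* (i) If $t=a+\kappa m$, then

$$f_t(y)-\tfrac\kappa2\|y-m\|^2=f_a(y)-\tfrac\kappa2\|y\|^2-\tfrac\kappa2\|m\|^2 .$$

Hence

$$a+\kappa m\in G_\kappa\ \text{ with }y^*=m\iff m\text{ minimizes }f_a-\tfrac\kappa2\|\cdot\|^2.\tag{9}$$

Such a minimizer exists for every $a$. Therefore $\Psi(t)=t-\kappa y^*(t)$ maps $G_\kappa$ onto $\mathbb R^s$.

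Let $t,t'\in G_\kappa$ and $e=y^*(t)-y^*(t')$. Adding (8) for $t$ at $y^*(t')$ to (8) for $t'$ at $y^*(t)$ gives $\langle t-t',e\rangle\ge\kappa\|e\|^2$. It follows that

$$\|\Psi(t)-\Psi(t')\|^2\le\|t-t'\|^2-\kappa^2\|e\|^2 .$$

Thus $\Psi$ is nonexpansive, and so it does not increase volume.

Put $p^-(a)=\min_{y\in Y}p(a+\kappa y)$. Then $p^-(\Psi(t))\le p(t)$ on $G_\kappa$. Since $\Psi$ is onto, for every $\tau>0$ we have

$$\{p^-\ge\tau\}\subset\Psi\big(G_\kappa\cap\{p\ge\tau\}\big).$$

Taking volumes and integrating over $\tau$ yields $\int p^-\le\int_{G_\kappa}p$. By (3), this is (i).

(ii) Let $\kappa=2/\theta-1$, $t\in G_\kappa$ and $e=y^{k+1}-y^*$. By (8) and (1),

$$\langle y^*+t,e\rangle+\tfrac{1+\kappa}2\|e\|^2\le\varphi(y^{k+1})-\varphi(y^*)\le\langle y^k+t,e\rangle .$$

So $\|e\|^2\le\theta\langle y^k-y^*,e\rangle$, and (ii) follows from (i).

(iii) A KKT point gives a constant DCA sequence. On the event in (ii) it must therefore equal $y^*$. Let $\theta\uparrow1$. □

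### 3.2. Cases of equality

Call a polytope *non-obtuse* if $\langle w-z,w-z'\rangle\ge0$ for all its vertices $w,z,z'$. Boxes, regular simplices and their Cartesian products are examples.

THEOREM 2. *Let $S$ be the vertex set of a polytope $Z$, and consider $(\mathrm Q_S)$.*

*(i) $\Pr(t\in G_\kappa)=W^-(\kappa Z)$ for all $\kappa>0$.*

*(ii) If $Z$ is non-obtuse, the probability of a unique KKT point equals $W^-(Z)$. So does the probability that DCA converges to a global minimizer from every start.*

*Proof.* (i) Up to a constant,

$$f_a(y)-\tfrac\kappa2\|y\|^2=f_0(y)-\tfrac1{2\kappa}\|a+\kappa y\|^2 .$$

Here $f_0\ge0$ and $f_0=0$ on $S$, while $\|a+\kappa y\|^2$ attains its maximum over $Z$ only at vertices. So the minimizers in (9) are exactly the vertices that maximize $\|a+\kappa z\|$.

Let $\Gamma_z$ be the set of $a$ for which $z$ is such a vertex. These polyhedra cover $\mathbb R^s$ and overlap in null sets. By (9), $G_\kappa=\bigcup_z(\Gamma_z+\kappa z)$. Hence

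$$\Pr(t\in G_\kappa)\le\sum_z\int_{\Gamma_z}\gamma(a+\kappa z)\,da=W^-(\kappa Z).$$

Theorem 1 gives the reverse inequality.

(ii) Let $t\notin G_1$. The function $\chi(a)=\max_{z\in S}\{\langle a,z\rangle+\frac12\|z\|^2\}$ is convex, so $t=a+y$ for some $a$ and some $y\in\partial\chi(a)$. The set $\partial\chi(a)$ is the convex hull of the vertices $z$ with $a\in\Gamma_z$, where now $\kappa=1$. There are at least two such vertices, since otherwise $t\in G_1$.

For any one of them, $z$, and any $w\in S$, we have $\langle a,w-z\rangle\le\frac12\|z\|^2-\frac12\|w\|^2$. Therefore

$$\tfrac12\|w\|^2-\tfrac12\|z\|^2-\langle z+t,w-z\rangle\ge\|w\|^2-\|z\|^2-\langle z+y,w-z\rangle=\langle w-y,w-z\rangle\ge0 .$$

Taking convex combinations over $w$ shows that $z+t\in\partial\varphi_S(z)$. So at least two vertices are KKT points.

For regular $t$ these vertices have index $0$ by Lemma 1(ii), since no segment in $Z$ has a vertex in its relative interior. DCA started at either one stays there. Moreover, the global minimizer is unique whenever the convex function $f_0^*$ is differentiable at $t$, which holds almost surely. Both probabilities are thus at most $\Pr(t\in G_1)=W^-(Z)$, and Theorem 1(iii) gives equality. □

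### 3.3. Prescribed starting points and restarts

In Theorem 2 the bad starting point may depend on $t$. We now consider starting points, deterministic or random, that are independent of $t$. For boxes this improves the guarantee by at most a factor $2$ in the scale of $Z$.

THEOREM 3. *(i) Let $Z$ be a box with positive edge lengths, let $N\ge1$ and $\delta>0$. There is a problem $(\mathrm{IQP}_2)$ with $C=0$ and this $Z$ such that, for any $N$ starting points independent of $d$, the probability that at least one DCA run converges to a global minimizer is at most $W^-(Z/2)+\delta$.*

*(ii) Let $s=1$. For every problem $(\mathrm{IQP}_2)$ and every starting point independent of $d$, DCA converges to a global minimizer with probability at least $W^-(Z/2)$.*

*Proof.* (i) A translation of $y$ only changes the mean of $d$. So take $D=-I$, $t$ standard Gaussian and $Y=Z=\prod_i[-L_i/2,L_i/2]$. Divide the $i$th edge into equal intervals of small length $\eta_i$. Let $\varphi(y)=\sum_i\varphi_i(y_i)$, where $\varphi_i$ interpolates $\frac34y_i^2$ linearly between the grid points. As in $(\mathrm Q_S)$, this is the value function of a linear program.

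DCA acts on each coordinate separately, so we drop the subscript $i$. We also disregard ties, which have probability $0$.

The function $f_t$ is concave between grid points and equals $\frac14y^2-ty$ on them. Its global minimizer is thus the grid point nearest to $2t$. Put $e=y^k-2t$. By (1), $y^{k+1}$ is the grid point nearest to

$$\tfrac23(y^k+t)=2t+\tfrac23e=y^k-\tfrac13e .$$

Suppose that $|2t|\le L/2-\eta$.

- If $|e|>\frac32\eta$, then $y^{k+1}$ is an endpoint or lies within $\eta/2$ of $2t+\frac23e$. In both cases $|y^{k+1}-2t|>\eta/2$.
- If $y^k$ is a grid point and $|e|<\frac32\eta$, then $y^{k+1}=y^k$.

A run with $|y^0-2t|>\frac32\eta$ therefore stays on grid points farther than $\eta/2$ from $2t$, and misses the global minimizer.

Consequently, success requires one of two events. The first is that $|t_i|>L_i/4-\eta_i/2$ for all $i$. By (7), its probability tends to $W^-(Z/2)$ as the $\eta_i$ tend to $0$. The second is that $|y_i^0-2t_i|\le\frac32\eta_i$ for some start and some $i$. By independence, its probability is at most $N\sum_i\eta_i$.

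(ii) Condition on $y^0$, and for regular $t$ let $\ell(t)$ be the limit of the run. If $t<t'$, then monotonicity of $\partial\varphi^*$ and induction give $y^k(t)\le y^k(t')$. Hence $\ell$ is nondecreasing.

The function $f=f_0$ is continuous on the interval $Y$. Let $\hat f$ be its convex envelope. The set $\{f>\hat f\}$ is a union of disjoint open intervals $(z,z')$, which we call gaps. On a gap $\hat f$ is affine with some slope $\tau$, and $f=\hat f$ at its ends.

Let $y$ be a KKT point of $f_t$ that is not a global minimizer. We claim that, for some gap,

$$\tau+z/2\le t+y/2\le\tau+z'/2.\tag{10}$$

By (2),

$$f(w)\ge f(y)+t(w-y)-\tfrac12(w-y)^2\quad\text{for all }w.\tag{11}$$

If $y$ lies in a gap, then $f(w)\le f(y)+\tau(w-y)$ for $w=z$ and $w=z'$. Inserting these into (11) gives (10).

Otherwise $f(y)=\hat f(y)$, and $t\notin\partial\hat f(y)$ because $y$ is not global. By symmetry, assume that $t$ exceeds the right derivative of $\hat f$ at $y$. Then (11) shows that $f>\hat f$ just to the right of $y$. So $y=z$ for a gap with $\tau<t$, which gives the left inequality of (10). The right one follows from (11) with $w=z'$. This proves the claim.

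The intervals in (10) have total length at most $|Y|/2$, and the map $t\mapsto t+\ell(t)/2$ does not decrease distances. Hence the set of $t$ on which DCA fails has measure at most $|Y|/2$. Among sets of that measure, the interval centred at $\mathbb Et$ has the largest probability, namely $\Pr(|\xi_1|\le|Z|/4)$. By (7), this equals $1-W^-(Z/2)$. □

## 4. The Expected Number of KKT Points of Each Index

With $v_j$ as in (5), put

$$b_k=\sum_{j=k}^s\binom jkv_j,\qquad\text{so that}\qquad\sum_{k=0}^sb_k\lambda^k=W^+((1+\lambda)Z).\tag{12}$$

### 4.1. The upper bound

For a cell with Jacobian $M$, define

$$e_k(M)=\sum_{|\alpha|=k}\ \prod_{i\in\alpha}\mu_i\prod_{i\notin\alpha}(1-\mu_i),$$

where $\alpha$ runs over subsets of $\{1,\dots,s\}$.

By Minkowski's theorem [17, Section 5.1], for a compact convex set $B$ the volume of $B+\lambda Y$ is a polynomial in $\lambda\ge0$. Its coefficients are nonnegative and depend continuously on $B$. We write $[\lambda^k]$ for the coefficient of $\lambda^k$.

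LEMMA 2. *For every nonempty compact convex set $B\subset\mathbb R^s$ and every $k$,*

$$\int_{\{v:\,U(v)\in B\}}e_k(M(v))\,dv\le[\lambda^k]\operatorname{vol}(B+\lambda Y).$$

*Proof.* An inequality between polynomials need not pass to their coefficients. We therefore enlarge the left side until it satisfies an exact polynomial identity.

Let $B_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $B$. The convex function

$$\psi_0(u)=\max_{b\in B_\varepsilon}\{\langle u,b\rangle-\tfrac12\|b\|^2\}$$

equals $\frac12\|u\|^2$ on $B_\varepsilon$, and its gradient is the projection onto $B_\varepsilon$. Let $\psi$ be its convolution with a smooth probability density supported in the ball of radius $\varepsilon/2$ about $0$. Then $\psi$ is smooth and convex, with Lipschitz gradient. It satisfies $\nabla^2\psi=I$ on $B$, and it differs from the support function of $B_\varepsilon$ by a bounded amount.

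Fix $\lambda>0$ and put

$$\Theta=\psi+\lambda\varphi^*,\qquad T(v)=\nabla\psi(U(v))+\lambda P(v).$$

Since $\varphi$ is bounded on $Y$, the function $\Theta$ differs from the support function of $B_\varepsilon+\lambda Y$ by a bounded amount. Hence $\operatorname{dom}\Theta^*=B_\varepsilon+\lambda Y$.

Because $\partial\Theta=\nabla\psi+\lambda\partial\varphi^*$, the map $U$ is a bijection from $T^{-1}(z)$ onto $\partial\Theta^*(z)$. Its inverse is $u\mapsto u+(z-\nabla\psi(u))/\lambda$. A convex function is differentiable almost everywhere in the interior of its domain. So $T^{-1}(z)$ is a single point for almost every $z\in B_\varepsilon+\lambda Y$, and it is empty for $z$ outside this set. The area formula for Lipschitz maps [5] gives

$$\int|\det T'(v)|\,dv=\operatorname{vol}(B_\varepsilon+\lambda Y).\tag{13}$$

Inside a cell, $T'=J(I-M)+\lambda M$, where $J=\nabla^2\psi(U(v))$ is positive semi-definite. Expanding by columns in an orthonormal eigenbasis of $M$, we obtain

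$$\det T'=\sum_\alpha\lambda^{|\alpha|}\,\det J_{\alpha^c}\prod_{i\in\alpha}\mu_i\prod_{i\notin\alpha}(1-\mu_i).$$

Here $J_{\alpha^c}$ is the principal submatrix on the complement of $\alpha$, and an empty determinant is $1$.

All terms are nonnegative, so (13) is an identity between polynomials in $\lambda$. Thus

$$\int[\lambda^k]\det T'(v)\,dv=[\lambda^k]\operatorname{vol}(B_\varepsilon+\lambda Y).$$

The integrand is nonnegative. It equals $e_k(M)$ wherever $U(v)\in B$, since $J=I$ there. Let $\varepsilon\downarrow0$. □

THEOREM 4. *For every problem $(\mathrm{IQP}_2)$ with Gaussian $d$,*

$$\mathbb E\,\nu_k\le b_k,\qquad k=0,\dots,s.$$

*For $k=0$ more is true. With $\theta(y)$ the local rate of DCA from Lemma 1,*

$$\mathbb E\sum_{y\ \text{local minimizer}}\frac1{1-\theta(y)}\le W^+(Z).\tag{14}$$

*Proof.* Let $\Delta$ be a cell on which $I-2M$ is nonsingular. Since $v-2P(v)=U(v)-P(v)$, a linear change of variables gives

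$$\Pr\big(\text{(4) has a solution in }\Delta\big)=\int_\Delta|\det(I-2M)|\,p(U(v)-P(v))\,dv.\tag{15}$$

If $\alpha=\{i:\mu_i>\frac12\}$ has $k$ elements, then

$$|\det(I-2M)|=\prod_{i\in\alpha}(2\mu_i-1)\prod_{i\notin\alpha}(1-2\mu_i)\le\prod_{i\in\alpha}\mu_i\prod_{i\notin\alpha}(1-\mu_i)\le e_k(M).\tag{16}$$

Also $p(U-P)\le p^+(U)$, where $p^+(u)=\max_{y\in Y}p(u-y)$. For $0<\tau<\max p$ we have $\{p^+\ge\tau\}=E_\tau+Y$, where $E_\tau$ is the ellipsoid $\{p\ge\tau\}$.

Sum (15) over the cells of index $k$, and apply Lemma 2 with $B=E_\tau+Y$:

$$\begin{aligned}
\mathbb E\,\nu_k&\le\int e_k(M(v))\,p^+(U(v))\,dv=\int_0^{\max p}\int_{\{U(v)\in E_\tau+Y\}}e_k(M(v))\,dv\,d\tau\\
&\le\int_0^{\max p}[\lambda^k]\operatorname{vol}\big(E_\tau+(1+\lambda)Y\big)\,d\tau=[\lambda^k]\,W^+((1+\lambda)Z)=b_k .
\end{aligned}$$

In the last line we integrated nonnegative coefficients term by term, and then used (3) and (12).

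For (14), let $\Delta$ have index $0$, with largest eigenvalue $\mu_1$. The weight $1/(1-\theta)$ equals $(1-\mu_1)/(1-2\mu_1)$. So (16) may be replaced by

$$\frac{\det(I-2M)}{1-\theta}=(1-\mu_1)\prod_{i>1}(1-2\mu_i)\le e_0(M).$$

The rest of the argument is unchanged. □

COROLLARY 1. *With $\omega$ as in Subsection 2.3:*

*(i) $\mathbb E\,\nu_k\le e^\omega\omega^k/k!$, and the expected number of all KKT points is at most $W^+(2Z)\le e^{2\omega}$.*

*(ii) The probability that some KKT point has index at least $k$ is at most $e^{4\omega-k}$.*

*(iii) For $0<\delta<1$, the probability that some local minimizer has $\theta(y)\ge1-\delta$ is at most $\delta W^+(Z)$.*

*Proof.* Part (i) follows from (5) and (12). These also give $\sum_je^j\,\mathbb E\,\nu_j\le e^{(1+e)\omega}$. Markov's inequality, applied to this bound and to (14), gives (ii) and (iii). □

### 4.2. Sharpness

Theorem 2 used $(\mathrm Q_S)$ with $S$ as small as possible. We now take $S$ to be dense.

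THEOREM 5. *Let $Z\subset\mathbb R^s$ be any nonempty polytope. Let $S$ be the vertex set of a triangulation of $Z$ into simplices of diameter at most $\eta$. For $(\mathrm Q_S)$,*

$$\lim_{\eta\to0}\mathbb E\,\nu_k=b_k\qquad\text{for all }k=0,\dots,s.$$

*Hence $b_k$ is the exact supremum of $\mathbb E\,\nu_k$ over problems with the given $Z$, even among those with $C=0$.*

*Proof.* We first show that every $M$ is an orthogonal projection. Since $\varphi_S$ is polyhedral, $\partial\varphi_S$ takes finitely many values. So each cell contains a set of positive measure on which $\partial\varphi_S(P(v))$ is constant.

For $v,v'$ in that set, both $U(v)$ and $U(v')$ are subgradients at both $P(v)$ and $P(v')$. Monotonicity, applied to the two pairings, gives

$$\langle M(v-v'),(I-M)(v-v')\rangle=0 .$$

Hence $M(I-M)=0$. On a cell of index $k$ we therefore have $|\det(I-2M)|=1$ and $\det(I-M+\lambda M)=\lambda^k$.

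Fix $\lambda>0$. For $z\in\mathbb R^s$, let $y_S(z)$ be the unique minimizer of $\varphi_S(y)+\frac\lambda2\|y\|^2-\langle z,y\rangle$. Its optimality condition shows that $v\mapsto z=U(v)+\lambda P(v)$ is a bijection of $\mathbb R^s$, with $P(v)=y_S(z)$. This map is piecewise affine with Jacobian $I-M+\lambda M$. Thus (15) gives

$$\sum_k\lambda^k\,\mathbb E\,\nu_k=\int\det(I-M+\lambda M)\,\gamma(U-P)\,dv=\int\gamma\big(z-(1+\lambda)y_S(z)\big)\,dz.\tag{17}$$

Write $y\in Z$ as a convex combination $\sum_wx_ww$ of the vertices of one simplex. Then

$$0\le\varphi_S(y)-\tfrac12\|y\|^2\le\tfrac12\sum_wx_w\|w-y\|^2\le\tfrac12\eta^2 .$$

By strong convexity, $y_S(z)$ is within $\eta$ of the minimizer of $\frac{1+\lambda}2\|y\|^2-\langle z,y\rangle$ over $Z$. Hence $(1+\lambda)y_S(z)$ tends to the point of $(1+\lambda)Z$ nearest to $z$.

The last integrand in (17) therefore tends to $\max_{y\in Z}\gamma(z-(1+\lambda)y)$, and it is dominated by that function. So (17) tends to $W^+((1+\lambda)Z)$ for every $\lambda>0$. These are polynomials of degree at most $s$, so their coefficients converge. By (12), the limits are the $b_k$. □

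## 5. Problem $(\mathrm{IQP}_1)$ and Examples

Algorithms 2, 3 and 4 of [11] use decompositions $H=(H+R)-R$, in which both $R$ and $H+R$ are positive semi-definite. They take for $R$, respectively, a multiple $\rho I$ of the identity, a diagonal matrix, and the negative spectral part of $H$ with its sign reversed. Every such $R$ gives bounds for the problem itself.

COROLLARY 2. *In $(\mathrm{IQP}_1)$, let $l$ be Gaussian with covariance $\sigma^2I$. Let $R$ be as above, and put $Z=\sigma^{-1}RK$.*

*(i) The expected numbers of local minimizers and of KKT points are at most $W^+(Z)$ and $W^+(2Z)$, respectively.*

*(ii) With probability at least $W^-(Z)$ the KKT point is unique. In that case DCA converges to the global solution from every start, for every decomposition of this kind.*

*Proof.* For $\varepsilon>0$, write the problem as $(\mathrm{IQP}_2)$ with

$$\Omega=\{(x,x):x\in K\},\quad C=H+R+\varepsilon I,\quad D=-(R+\varepsilon I),\quad c=0,\quad d=l .$$

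Here $y=x$, so no two KKT points are identified. Apply Theorems 1 and 4, and let $\varepsilon\downarrow0$. Finally, the DCA iterates lie in the compact set $K$, and their limit points are KKT points [11, Theorem 6(iv)]. □

EXAMPLE 1. Let $K=\{x\ge0:Ax\le a\}$, where $A$ has $m$ rows, and suppose that $K$ lies in a ball of radius $r$. Take $R=\rho I$ and put $\beta=\rho r/\sigma$. Since $K$ has at most $(q+1)^m$ vertices, the usual bound on a maximum of Gaussian variables gives

$$\omega\le\beta\sqrt{2m\ln(q+1)} .$$

Fix $m$ and $\beta$, and let $q\to\infty$. By (5), the expected number of KKT points is at most $q^{o(1)}$. By (6), DCA is global from every start with probability at least $q^{-o(1)}$. This holds however many eigenvalues of $H$ are negative.

EXAMPLE 2. Split $\{1,\dots,q\}$ into triples $\Sigma$, and minimize

$$\sum_\Sigma\Big(\sum_{i\in\Sigma}x_i\Big)^2-\tfrac12\|x\|^2+\langle l,x\rangle$$

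over the standard simplex. For $l=0$ there are $3^{q/3}$ isolated global minimizers, obtained by giving the weight $3/q$ to one index of each triple. For Gaussian $l$ with covariance $\sigma^2I$, the expected number of local minimizers is at most $\exp(\sqrt{2\ln q}/\sigma)$.

**Comments**

- The two kinds of variables behave differently. The number of convex variables enters none of the bounds. For a cube $Z$ of fixed edge length, (7) and Theorems 3 and 5 show that the success probability can fall, and the expected number of local minimizers can rise, exponentially in $s$.
- The guarantees are for the worst choice of the nonrandom data, and they are weak when the noise is small. We do not claim that they account for the particular success rates observed in [11].
- Theorem 3(i) concerns exact global optimality. The points at which DCA stops in that construction are nearly optimal.
- We do not know for which obtuse polytopes Theorem 1(iii) is sharp. For boxes with $s\ge2$, we have only located the worst-case success probability from a prescribed start between $W^-(Z)$ and $W^-(Z/2)$.
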